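# Two-Agent Decentralized Planning with Submodular Rewards: (1+1/e)/2 Is Achievable and NP-Hard to Beat

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar, Varakantham and Kumar (2017) gave a guarantee of 50% of optimal for finite-horizon Transition Independent Dec-MDPs with monotone submodular rewards. We determine how far this guarantee can be raised when the number of agents is fixed. For two agents the answer is $(1+1/e)/2\approx 68.4\%$. A linear program attains this ratio, with policies that remember the agent's own starting state when starting states are correlated. Any larger constant is NP-hard to attain. Under the Exponential Time Hypothesis, no larger constant is attainable in polynomial time even with independent starting states. The key construction extends an arbitrary two-player win/lose payoff to a submodular reward. For every fixed number $n$ of agents, and assuming the Unique Games Conjecture and P ≠ NP, the best ratio over arbitrary starting distributions is an $n$-agent correlation gap $c_n$. We prove unconditionally that $c_n\ge 1-1/e+\Omega(n^{-2})$, and that for independent starting states $c_n$ is exactly the worst-case ratio of decentralized to centralized value.

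## 1 Introduction

Patrolling defenders, sensors and search robots often move independently and interact only through a team reward with diminishing returns. Kumar, Varakantham and Kumar (2017) modelled such teams as Transition Independent Dec-MDPs (TI-Dec-MDPs) with monotone submodular rewards, and derived a guarantee of $1/2$ for greedy planning. Their model has a distinctive requirement. The reward must be submodular on all sets of state-action pairs, including sets in which an agent is repeated. These sets never occur during execution, but they constrain the rewards that do. We ask exactly how much this requirement is worth to a team of a given size.

Later work on this model includes that of Chen *et al.* (2026), who obtain $1/2$ against the centralized optimum, and of Zolfimoselo, Geroliminis and Kamgarpour (2026), who treat rewards on trajectories. The stronger benchmark is $1-1/e$. Making correlated choices independent retains at least this fraction of a monotone submodular function (Calinescu et al. 2007; Agrawal et al. 2012). Fujii (2025) used this to show that decentralization retains $1-1/e$ in one-shot problems with independent types, and that this is tight as the team grows. Better constants are known for special rewards, such as coverage (Ageev and Sviridenko 2004), concave coverage (Barman, Fawzi, and Fermé 2021) and matroid rank functions (Husić et al. 2022).

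These results leave general rewards with a fixed team unresolved. The hardness of beating $1-1/e$ (Feige 1998) needs an unbounded number of choices. Two-agent team problems are NP-hard to solve exactly (Tsitsiklis and Athans 1985), but this does not locate an approximation threshold. Coverage rewards suggest the answer $1-(1-1/n)^n$, which is $3/4$ for two agents. We show that the true two-agent constant is smaller.

Our contributions, stated in terms of the constant $c_n$ of Definition 1, are:

- We prove that $c_2=(1+1/e)/2$. The extremal reward can be built on any bipartite graph (Propositions 3 and 4).
- We prove that $c_n\ge 1-1/e+1/(2000n^2)$ for all $n\geq 2$ (Proposition 5).
- For fixed $n$, we give a polynomial-time $c_n$-approximation whose policies may use the agent's own starting state. With independent starts, Markov policies suffice and the guarantee holds against the centralized optimum. Against that benchmark it is unconditionally tight (Propositions 6 and 7).
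- For two agents, we show that beating $c_2$ is NP-hard, and that it is hard under the Exponential Time Hypothesis even with independent starts (Proposition 9). For every fixed $n$, beating $c_n$ is Unique-Games-hard when starts may be correlated (Proposition 10).

We treat only the cooperative model with observable local states, and the running time is exponential in $n$. For $n\ge3$, we do not obtain a closed form for $c_n$, or hardness at $c_n$ with independent starts.

## 2 Background

### 2.1 Transition Independent Dec-MDP

A TI-Dec-MDP (Becker et al. 2004) has $n$ agents. Agent $i$ has finite state and action sets $S_i,A_i$, and moves independently of the others according to $T_i(s,a,s')$. The joint starting state has distribution $\alpha$. We say that starts are *independent* if $\alpha$ is a product distribution.

Let $E_i=\{i\}\times S_i\times A_i$ and $E=\bigcup_iE_i$. Following Kumar *et al.* (2017), the reward is a monotone submodular function $R:2^E\to\mathbb R_{\ge0}$. A set is *valid* if it has exactly one element in each $E_i$. At each of $H$ steps, the team receives the reward of the valid set formed by its current states and actions.

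$\mathrm{OPT}$ denotes the best expected total reward when each agent sees only its own history. $\mathrm{OPT}_c$ denotes the best value for a controller that sees all histories. A policy is *Markov* if it uses only the time and the agent's current state.

The input lists $T_i$, $\alpha$ and the rewards of valid sets, with $H$ in unary. In our hard instances, $R$ can also be evaluated in polynomial time on every other set.

### 2.2 Monotone Submodularity and the Correlation Gap

Write $f(W\mid W')=f(W\cup W')-f(W')$. The function $f$ is monotone submodular if these marginal values are nonnegative and do not increase as $W'$ grows. We identify a tuple with the set of its entries.

**Definition 1.** *Let $B_1,\dots,B_n$ be disjoint finite sets, and let $f$ be a nonnegative monotone submodular function on their union. Let $Y$ be a random element of $B_1\times\dots\times B_n$ with $\mathbb Ef(Y)=1$. Let $X$ have the same marginals as $Y$ but independent coordinates. The **$n$-agent correlation gap** $c_n$ is the infimum of $\mathbb Ef(X)$ over all such choices.*

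### 2.3 Hard Problems

In a *two-prover game*, a pair of questions is drawn from a given distribution, and each of two players answers one question without seeing the other. A given predicate decides whether they win. The game is *free* if the questions are independent. We use three results, each valid for every fixed $\delta>0$.

- **(H1)** It is NP-hard to distinguish two-prover games of value $1$ from those of value at most $\delta$ (Arora et al. 1998; Raz 1998).
- **(H2)** Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm makes this distinction for free games (Aaronson, Impagliazzo, and Moshkovitz 2014, Sections 6.3–6.4).
- **(H3)** Under the Unique Games Conjecture (UGC), there is a $q$ for which the following is NP-hard (Khot et al. 2007). Given a distribution over equations $x_v-x_w=b \pmod q$ with $v\ne w$, distinguish whether some assignment satisfies a $1-\delta$ fraction or none satisfies more than a $\delta$ fraction.

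A proof of UGC has been announced (OpenAI 2026). We keep it as an explicit assumption, and use it only in Proposition 10.

## 3 Submodular Rewards with a Fixed Team

We bound $c_n$ by studying teams in which agents are repeated. Fix $f$ and $Y$ as in Definition 1. For $\mathbf k\in\mathbb Z_{\ge0}^n$, let $Q(\mathbf k)$ be the set formed by $k_i$ samples from the law of $Y_i$, for each $i$. All samples are independent of each other and of $Y$. With $\mathbf e_i$ the unit vectors, define the *deficit* and the *slack*:

$$D(\mathbf k)=1-\mathbb Ef(Q(\mathbf k)),\qquad \lambda(\mathbf k)=\sum_i\big[D(\mathbf k)-D(\mathbf k+\mathbf e_i)\big]-D(\mathbf k).$$

In particular, $\mathbb Ef(X)=1-D(\mathbf 1)$.

**Proposition 1.** *$D$ is bounded and convex in each coordinate, and $D(\mathbf 0)\le1$. With $Q=Q(\mathbf k)$,*

$$\lambda(\mathbf k)=\mathbb E\Big[\sum_if(Y_i\mid Q)-f(Y\mid Q)\Big]+\mathbb Ef(Q\mid Y)\ \ge 0.\tag{1}$$

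**Proof.** The ground set is finite and $f\ge0$, so $D$ is bounded and $D(\mathbf 0)\le1$. We have $D(\mathbf k)-D(\mathbf k+\mathbf e_i)=\mathbb Ef(Y_i\mid Q)$. This does not increase with $\mathbf k$, which gives convexity. Expanding $\mathbb Ef(Y\cup Q)$ in both orders gives $\mathbb Ef(Y\mid Q)=D(\mathbf k)+\mathbb Ef(Q\mid Y)$, and the identity follows. Its two terms are nonnegative by submodularity and monotonicity, respectively. ■

### 3.1 Two Agents

We determine $c_2$ in three steps.

**Step 1:** We write down a candidate for the worst deficit function.

**Step 2:** We realize it by a submodular reward on any bipartite graph.

**Step 3:** We show that no reward has a larger deficit at $(1,1)$.

Let $N$ be Poisson with mean $1$, and write $z^+=\max\{z,0\}$. The candidate is

$$h(j,k)=\tfrac12\,\mathbb E\big[(N-j)^+(N-k)^+\big],\qquad j,k\in\mathbb Z_{\ge0}.$$

It is symmetric, positive and nonincreasing. Put $u_j=h(j,0)$.

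**Proposition 2.** *The function $h$ has the following properties.*

*(a) $h(j,k)-h(j,k+1)$ is nonincreasing in both $j$ and $k$.*

*(b) $h(j,k)=u_j-k\,u_{j+1}$ whenever $k\le j+1$.*

*(c) $h(j+1,k)+h(j,k+1)\le h(j,k)$.*

*(d) $u_0=1$, $u_1=1/2$, $u_2=1/(2e)$ and $h(1,1)=(1-1/e)/2$.*

**Proof.** The difference in (a) equals $\frac12\mathbb E[(N-j)^+\mathbb 1\{N>k\}]$, which proves (a).

The Poisson identity $\mathbb E\psi(N)=\mathbb E[N\psi(N-1)]$ gives

$$\mathbb E(N-j)^+=2u_{j+1}.\tag{2}$$

If $k\le j+1$, then $(N-j)^+(N-k)^+=(N-j)^+(N-k)$. Taking expectations and using (2) proves (b).

For (c), assume by symmetry that $k\le j$. Then (b) gives $h(j,k)-h(j,k+1)=u_{j+1}\ge h(j+1,k)$.

Finally, $\mathbb EN^2=2$, $\mathbb EN=1$ and $\mathbb E(N-1)^+=1/e$. Together with (2) and (b), these give (d). ■

**Proposition 3.** *Let $G$ be any bipartite graph with sides $B_1,B_2$. Define*

$$f_G(W)=\begin{cases}1&\text{if $W$ contains both ends of an edge,}\\ 1-h(|W\cap B_1|,|W\cap B_2|)&\text{otherwise.}\end{cases}$$

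*Then $f_G$ is monotone submodular and $f_G(\emptyset)=0$. A pair in $B_1\times B_2$ has value $1$ if it is an edge, and $(1+1/e)/2$ if it is not.*

**Proof.** The stated values follow from Proposition 2(d). By symmetry, it suffices to examine the marginal value of an element $y\in B_2$. For a set $W\not\ni y$ with counts $(j,k)$,

$$f_G(y\mid W)=\begin{cases}0&\text{if $W$ contains an edge,}\\ h(j,k)&\text{if $W$ contains no edge but has a neighbour of $y$,}\\ h(j,k)-h(j,k+1)&\text{otherwise.}\end{cases}$$

All three values are nonnegative, so $f_G$ is monotone.

Now let $W'\supseteq W$ have counts $(j',k')$, with $y\notin W'$. We must show that $f_G(y\mid W')\le f_G(y\mid W)$. This is immediate if $W'$ contains an edge. If both sets are in the second case, it holds because $h$ is nonincreasing. If both are in the third, it is Proposition 2(a).

The remaining possibility is that $W'$ is in the second case and $W$ in the third. Then $W'\setminus W$ contains a neighbour of $y$, so $j'\ge j+1$. By Proposition 2(c),

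$$h(j',k')\le h(j+1,k)\le h(j,k)-h(j,k+1).\qquad ■$$

**Proposition 4.** $c_2=(1+1/e)/2$.

**Proof.** For the upper bound, let $G$ be a perfect matching with $m$ edges and let $Y$ be a uniformly random edge. Then $f_G(Y)=1$, whereas $X$ is an edge with probability $1/m$. Let $m\to\infty$.

For the lower bound, take any $f$ and $Y$. Replace $D(j,k)$ by $\frac12[D(j,k)+D(k,j)]$. This preserves $D(0,0)$, $D(1,1)$, boundedness, convexity and nonnegativity of the slack. We use the short forms

$$U_j=D(j,0),\qquad \Delta_j=D(j,0)-D(j,1),\qquad P_j=D(j,j+1)=D(j+1,j).$$

Nonnegativity of the slack at $(j,0)$ says that $U_{j+1}\le\Delta_j$. Since $\Delta_0=U_0-U_1$, we get $U_1\le1/2$.

We compare $D$ with $h$ through the ratios

$$\kappa_j=\frac{h(j,j+1)}{u_{j+1}}=\frac{u_j}{u_{j+1}}-(j+1)>0.$$

Here $\kappa_1=e-2$. For $j\ge1$, symmetry and Proposition 2(b) give

$$\kappa_{j-1}=\frac{u_j-(j-1)u_{j+1}}{u_j}=\frac{2+\kappa_j}{j+1+\kappa_j}.\tag{3}$$

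Thus every $\kappa_j$ is at most $1$, and so $\kappa_{j+1}\le3/(j+3)$. Applying (3) once more, for $j\ge2$,

$$(j-2)\kappa_j\le\frac{(j-2)(2+\kappa_{j+1})}{j+2}\le\frac{2j-1}{j+2}<2.\tag{4}$$

Define the bounded sequence $\xi_j=P_j-\kappa_jU_{j+1}$. Convexity of $D(j,\cdot)$ and the bound $U_{j+1}\le\Delta_j$ give

$$U_j-(j+1)\Delta_j\le P_j\le\kappa_j\Delta_j+\xi_j.$$

Consequently,

$$\Delta_j\ge\frac{U_j-\xi_j}{j+1+\kappa_j}.\tag{5}$$

For $j\ge2$, apply convexity of $D(j,\cdot)$ at the points $1\le j-1\le j+1$:

$$\begin{aligned}jP_{j-1}&\le2(U_j-\Delta_j)+(j-2)P_j\\&\le2U_j-\big(2-(j-2)\kappa_j\big)\Delta_j+(j-2)\xi_j.\end{aligned}$$

By (4), the coefficient of $\Delta_j$ is negative, so we may substitute (5). Dividing by $j$ yields

$$P_{j-1}\le\frac{2+\kappa_j}{j+1+\kappa_j}\,U_j+\frac{j-1}{j+1+\kappa_j}\,\xi_j.$$

By (3), this says that $\xi_{j-1}\le\frac{j-1}{j+1+\kappa_j}\xi_j$. If $\xi_1$ were positive, induction would give $\xi_j\ge\frac{j(j+1)}2\xi_1$, contradicting boundedness. Hence $\xi_1\le0$, and (5) gives $\Delta_1\ge U_1/e$. Therefore

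$$D(1,1)=U_1-\Delta_1\le(1-1/e)U_1\le(1-1/e)/2.\qquad ■$$

### 3.2 Larger Teams

We next show that every finite team stays above $1-1/e$. The proof starts from the Poisson clock argument of Calinescu *et al.* (2007), and shows that its two sources of loss cannot both be negligible.

**Proposition 5.** *For every $n\ge2$,*

$$1-\frac1e+\frac1{2000n^2}\ \le\ c_n\ \le\ \min\Big\{c_2,\ 1-\Big(1-\frac1n\Big)^n\Big\}.$$

**Proof.** Adding agents that $f$ ignores shows that $c_n\le c_2$. The other upper bound is the standard example in which $Y$ is a random permutation of $n$ targets and $f$ is the fraction of targets covered.

For the lower bound, put $\beta=1/e-D(\mathbf 1)$. We may assume $D(\mathbf 1)\ge1/3$, since otherwise $\beta>0.03$.

*Choosing a time and an agent.* Let $\mathbf N(t)$ consist of $n$ independent rate-one Poisson processes. For a random vector $J\in\mathbb Z_{\ge0}^n$ independent of them, the function $\phi_J(t)=\mathbb ED(J+\mathbf N(t))$ satisfies

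$$\phi_J'(t)=-\phi_J(t)-\mathbb E\lambda(J+\mathbf N(t)).$$

Suppose that $J$ has independent coordinates, each of mean $\tau\le1$. Jensen's inequality in each coordinate, followed by $\lambda\ge0$, gives

$$D(\mathbf 1)\le\phi_J(1-\tau)\le e^{\tau-1}\,\mathbb ED(J).\tag{6}$$

For $J=\mathbf 0$, integrating the differential equation gives $\phi_{\mathbf 0}(t)\le e^{-t}$ and

$$\int_0^1\mathbb E\lambda(\mathbf N(t))\,dt\le1-e\,\phi_{\mathbf 0}(1)\le e\beta.$$

Fix $\tau\in[\frac12,1]$ with $\mathbb E\lambda(\mathbf N(\tau))\le2e\beta$. By (6), $\mathbb ED(\mathbf N(\tau))\ge1/3$. Since $\lambda\ge0$, some agent $i$ has $\mathbb Ef(Y_i\mid Q(\mathbf N(\tau)))\ge1/(3n)$.

Let $C$ be $Q(\mathbf N(\tau))$ without the samples of agent $i$, and put $g(W)=\mathbb E_Cf(W\mid C)$. Then $g$ is monotone submodular, $g(\emptyset)=0$, $g\le f$ and $\mathbb Eg(Y_i)\ge1/(3n)$.

*Three small quantities.* Let $x$ be a fresh independent sample from the law of $Y_i$. Define

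$$p=\mathbb E[g(Y_i)-g(Y_i\mid x)],\qquad \lambda_r=\mathbb E[\lambda(\mathbf N(\tau))\mid N_i(\tau)=r]\quad(r=0,1).$$

Both conditioning events have probability at least $0.3$, so $\lambda_0+\lambda_1\le7e\beta$.

Obtain $J$ from $\mathbf N(\tau)$ by changing the law of coordinate $i$: move mass $e^{-\tau}\tau^2/2$ from each of $0$ and $2$ to $1$. The mean is unchanged. Since $p$ is the expected second difference of $D$ over the values $0,1,2$ of this coordinate,

$$\mathbb ED(J)=\phi_{\mathbf 0}(\tau)-e^{-\tau}\tau^2p/2.$$

Now (6) gives $p\le2e\beta/\tau^2\le8e\beta$. Altogether,

$$p+\lambda_0+\lambda_1\le41\beta.\tag{7}$$

*They cannot all be too small.* Let $Y_{-i}$ be $Y$ without $Y_i$. The bracket in (1) is at least $f(Y_i\mid Q)-f(Y_i\mid Y_{-i}\cup Q)$. Also, $f(C\cup\{x\}\mid Y)\ge f(x\mid Y\cup C)$. Hence

$$\begin{aligned}\lambda_0&\ge\mathbb E[g(Y_i)-g(Y_i\mid Y_{-i})],\\ \lambda_1&\ge\mathbb E[g(Y_i\mid x)-g(Y_i\mid Y_{-i},x)+g(x\mid Y)].\end{aligned}$$

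Put $\zeta=\mathbb Eg(x\mid Y_{-i})$. Expanding $g(\{x,Y_i\}\mid Y_{-i})$ in both orders gives

$$\zeta=\mathbb E[g(x\mid Y)+g(Y_i\mid Y_{-i})-g(Y_i\mid Y_{-i},x)]\le\lambda_1+p.$$

Let $Z$ consist of $m$ fresh independent samples from the law of $Y_i$. By monotonicity and submodularity,

$$m\,\mathbb Eg(Y_i\mid Z)\le\mathbb Eg(Z)\le\mathbb Eg(Y)+m\zeta\le1+m\zeta,$$

$$\mathbb Eg(Y_i\mid Y_{-i})\le\mathbb Eg(Z\mid Y_{-i})+\mathbb Eg(Y_i\mid Z)\le(m+1)\zeta+1/m.$$

Combining these with (7),

$$\frac1{3n}\le\lambda_0+(m+1)\zeta+\frac1m\le41(m+1)\beta+\frac1m.$$

Taking $m=6n$ gives $\beta\ge1/(1722n^2)$. ■

## 4 Approach

### 4.1 Linear Optimization and Independent Execution

Algorithm 1 combines the usual flow formulation of an MDP with the non-signalling relaxation familiar from two-prover games. The variable $x^t_{i,\sigma_i}(s,a)$ is the probability that agent $i$, started at $\sigma_i$, is in state $s$ and takes action $a$ at time $t$. For each joint start $\sigma$, the distribution $z^t_\sigma$ on $E_1\times\dots\times E_n$ may correlate these marginals arbitrarily.

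**Algorithm 1: RELAXANDROUND**

1. Over $x,z\ge0$, maximize $\sum_{\sigma,t,y}\alpha(\sigma)\,z^t_\sigma(y)\,R(y)$ subject to the following constraints, for all indices:
$$\begin{aligned}\textstyle\sum_ax^1_{i,\sigma_i}(s,a)&=\mathbb 1\{s=\sigma_i\},\\ \textstyle\sum_ax^{t+1}_{i,\sigma_i}(s',a)&=\textstyle\sum_{s,a}x^t_{i,\sigma_i}(s,a)\,T_i(s,a,s'),\\ \textstyle\sum_{y:\,y_i=(i,s,a)}z^t_\sigma(y)&=x^t_{i,\sigma_i}(s,a).\end{aligned}$$
2. In state $s$ at time $t$, let agent $i$ choose $a$ with probability proportional to $x^t_{i,\sigma_i}(s,a)$. If all these values are zero, choose arbitrarily.
3. Replace the random choices, one at a time, by actions that do not decrease the value.

For independent starts, we drop the indices $\sigma,\sigma_i$ and the weights $\alpha(\sigma)$. The first constraint then has the marginal $\alpha_i(s)$ on its right-hand side.

**Proposition 6.** *Fix $n$, and let $L$ be the optimum of the linear program. Algorithm 1 runs in polynomial time and returns a deterministic joint policy of value at least $c_nL$.*

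*(a) For every $\alpha$, $L\ge\mathrm{OPT}$, and each agent uses only the time, its current state and its own starting state.*

*(b) In the version for independent starts, $L\ge\mathrm{OPT}_c$ and the policies are Markov.*

**Proof.** Under a decentralized policy, the law of agent $i$'s trajectory given $\sigma$ depends only on $\sigma_i$. The conditional state-action distributions of the policy therefore form a feasible solution with the same value. So $L\ge\mathrm{OPT}$.

Under a centralized policy, each agent's unconditional state-action distributions still satisfy the flow constraints, by transition independence. This gives $L\ge\mathrm{OPT}_c$ in (b).

After line 2, induction on $t$ shows that agent $i$ has marginals $x^t_{i,\sigma_i}$. The agents are independent given $\sigma$, and in (b) they are unconditionally independent. Apply Definition 1, after scaling, to each distribution $z^t_\sigma$. Summing shows that the value is at least $c_nL$.

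Each randomized choice is used at most once in a run, so the value is affine in its distribution. Hence line 3 loses nothing. For fixed $n$, the program has polynomial size and each evaluation in line 3 takes polynomial time. ■

The ratio of the returned value to $L$ is also an *a posteriori* guarantee, and it is never below $c_n$.

### 4.2 Tightness Against Centralized Control

Fix $f$ and $Y$ as in Definition 1, and write $\gamma=\mathbb Ef(X)$ and $M=\max f$. Suppose that each state-action pair $y\in E$ has a label $\ell(y)$. Take one independent copy $Y^l$ of $Y$ for each label $l$, and define

$$F_\ell(W)=\mathbb Ef\big(\{Y_i^{\ell(y)}:1\le i\le n,\ y\in W\cap E_i\}\big).\tag{8}$$

This is an average of monotone submodular functions, with values in $[0,M]$. On a valid set, it equals $1$ if all labels agree and $\gamma$ if they are pairwise distinct.

**Proposition 7.** *Over $n$-agent instances with independent starts and $\mathrm{OPT}_c>0$, the infimum of $\mathrm{OPT}/\mathrm{OPT}_c$ is $c_n$.*

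**Proof.** Proposition 6(b) gives the lower bound. For the upper bound, let $H=1$, $S_i=\{1,\dots,q\}$ and $A_i=\{1,\dots,q\}^n$, with independent uniform starts. Label $(i,s,a)$ by the vector $a$ with its $i$th coordinate replaced by $s$. Use the reward $F_\ell$.

A central controller gives every agent the label $(s_1,\dots,s_n)$ and earns $1$. Under a decentralized policy, agents $i\ne j$ share a label only if agent $i$ guesses $s_j$. This has probability $1/q$, so $\mathrm{OPT}\le\gamma+Mn^2/q$. Choose $\gamma$ close to $c_n$ and then let $q\to\infty$. ■

## 5 Hardness Results

A reduction must produce a reward that is submodular on all sets, however often agents are repeated. We first show that it suffices to handle sets of bounded size. The same step removes irrational values.

**Proposition 8.** *Fix integers $K\ge n$. Let $F\ge0$ be defined on the subsets of $E$ of size at most $K+1$, and be monotone submodular within each such set. Suppose that $F$ can be computed to any fixed precision in polynomial time. Then there is a rational, polynomial-time computable, monotone submodular $R:2^E\to[0,1]$ such that*

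$$\min\{1,F(W)\}\le R(W)\le F(W)+3n/K\qquad\text{whenever }|W|=n.$$

**Proof.** Let $\psi(k)=2k/(K+k)$, which is strictly increasing and strictly concave. Choose $0<\eta\le1/K$ so that, on $\{0,\dots,K+1\}$, its first differences are at least $\eta$ and its second differences are at most $-2\eta$.

Take a rational approximation $\tilde F$ with $F\le\tilde F\le F+\eta$. Rounding changes first differences by at most $\eta$ and second differences by at most $2\eta$. So $\tilde F(W)+\psi(|W|)$ is monotone submodular within each set of size at most $K+1$. The same holds for its minimum with $1$. Let $R$ be this minimum, and set $R=1$ on larger sets.

Since $\psi(K)=1$, we have $R(W)=1$ whenever $|W|\ge K$. Thus $R$ is monotone. Submodularity is equivalent to

$$R(W\cup\{x\})+R(W\cup\{y\})\ge R(W)+R(W\cup\{x,y\})$$

for distinct $x,y\notin W$. This is trivial for $|W|\ge K$, and has just been shown for $|W|<K$. Finally, $\psi(n)+\eta\le3n/K$. ■

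### 5.1 Two Agents

**Proposition 9.** *Fix $\varepsilon>0$, and consider two-agent instances with $H=1$.*

*(a) It is NP-hard to distinguish $\mathrm{OPT}=1$ from $\mathrm{OPT}\le(1+1/e)/2+\varepsilon$.*

*(b) Under ETH, no polynomial-time algorithm makes this distinction even for independent starts.*

**Proof.** Given a two-prover game, use its questions as states, its answers as actions and its question distribution as $\alpha$. Let $G$ join the winning pairs in $E_1\times E_2$. By Proposition 3, a policy that wins with probability $\omega$ has value $c_2+(1-c_2)\omega$ under the reward $f_G$.

Apply Proposition 8 to $f_G$. A game of value $1$ gives $\mathrm{OPT}=1$. A game of value at most $\delta$ gives $\mathrm{OPT}\le c_2+\delta+6/K$. Choose $\delta+6/K\le\varepsilon$, and use (H1) for (a) and (H2) for (b). ■

Policies can be evaluated in polynomial time on these instances. Under the respective assumptions, the ratio in Proposition 6 is therefore the best possible for two agents. Part (b) also holds with a single known starting state and $H=2$: add a first step that earns nothing and generates the questions.

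### 5.2 Any Fixed Number of Agents

Turning a relaxation gap into Unique Games hardness is a well-established strategy (Raghavendra 2008). The obstacle here is that a single submodular reward must serve all the constraints at once. We obtain it by solving a Sherali–Adams relaxation (Sherali and Adams 1990) inside the reduction, and building the reward from its solution.

**Proposition 10.** *Assume UGC. For every fixed $n\ge2$ and $\varepsilon>0$, it is NP-hard to distinguish $\mathrm{OPT}\ge1-\varepsilon$ from $\mathrm{OPT}\le c_n+\varepsilon$ for $n$-agent instances with $H=1$ and arbitrary $\alpha$.*

**Proof.** Fix $f$ and $Y$ with $\gamma\le c_n+\varepsilon/2$, and let $M=\max f$. Then choose a small $\delta$ and a large $K\ge n$. Start from a system of equations as in (H3).

*States and actions.* States are variables of the system, and actions are elements of $\mathbb Z_q$. Draw $w$ from its marginal distribution in a random equation. Given $w$, draw $n$ independent equations $x_{v_i}-x_w=b_i$. Let $\alpha$ be the law of $(v_1,\dots,v_n)$.

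*Reward.* Consider distributions $\nu_I$ on $\mathbb Z_q^I$, one for each set $I$ of at most $K+1$ variables, that are consistent under restriction. Maximize the probability that a random equation is satisfied by a sample from $\nu_{\{v,w\}}$. This is a linear program of polynomial size. If its optimum is below $1-\delta$, no assignment satisfies a $1-\delta$ fraction, and we output an instance with zero reward.

Otherwise, consider $W\subseteq E$ with $|W|\le K+1$. Take any set $I$ of at most $K+1$ variables containing those that occur in $W$, and draw $\theta\sim\nu_I$. Give $(i,v,a)$ the label $a-\theta(v)$. Let $F(W)$ be the expectation of (8) over $\theta$.

By consistency, $F(W)$ does not depend on the choice of $I$. One choice therefore serves all subsets of $W$, so $F$ is monotone submodular within $W$. The values of (8) needed here belong to a finite list that does not depend on the input. Hence Proposition 8 applies and produces the reward $R$.

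To analyse the instance, draw the $n$ equations and then draw $\theta$ on $\{w,v_1,\dots,v_n\}$. With probability at least $1-n\delta$, $\theta$ satisfies all of them. In that event, an agent $i$ taking action $a_i$ has label

$$(a_i-b_i)-\theta(w).\tag{9}$$

*Completeness.* Suppose that the assignment $x$ satisfies a $1-\delta$ fraction of the equations. Let agent $i$ play $x_{v_i}$. With probability at least $1-2n\delta$, all labels equal $x_w-\theta(w)$. Given the equations, $\min\{1,F\}$ is at least the conditional probability that all labels agree. So $\mathrm{OPT}\ge1-2n\delta$.

*Soundness.* Suppose that no assignment satisfies more than a $\delta$ fraction. Fix deterministic policies $\pi_1,\dots,\pi_n$ and agents $i\ne j$. Let $\rho$ be the probability that $\pi_i(v_i)-b_i=\pi_j(v_j)-b_j$.

Build a random assignment by tossing an independent fair coin for each variable $u$. On heads, assign $\pi_i(u)$. On tails, draw an equation $x_{v'}-x_w=b'$ conditioned on $w=u$, and assign $\pi_j(v')-b'$. If there is no such equation, assign any value.

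A random equation $x_v-x_w=b$ has heads at $v$ and tails at $w$ with probability $1/4$. It is then satisfied with probability $\rho$. Hence $\rho\le4\delta$.

By (9), the labels are pairwise distinct except with probability at most $n\delta+4\binom n2\delta\le2n^2\delta$. Therefore

$$\mathrm{OPT}\le\gamma+2Mn^2\delta+3n/K.$$

Both required bounds hold for sufficiently small $\delta$ and sufficiently large $K$. ■
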